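# Bi-fidelity Zeroth-Order Optimization with One Fixed Mini-batch

Claude

*Autonomous unpublished manuscript*

## Abstract

A cheap low-fidelity (LF) model should reduce the number of calls to an expensive high-fidelity (HF) objective. This work quantifies the reduction when the HF objective is an expected loss in $D$ variables, accessible through exact values, and the LF model consists of $r$ random samples drawn once. Only HF evaluations are counted. For convex losses on a ball of radius $R$ whose Lipschitz constants have second moment at most $G^2$, we show that the minimax number of HF evaluations for error $\epsilon$ is $D\min\{D,\,G^2R^2/(r\epsilon^2)\}$ up to logarithmic factors, provided that $D$ and $GR/(\sqrt r\,\epsilon)$ exceed universal constants. For nonconvex losses whose smoothness constants have second moment at most $L^2$, with initial gap $\Delta$, we find an $\epsilon$-stationary point using $\tilde O(D+(1+D/\sqrt r)L\Delta/\epsilon^2)$ HF evaluations. This is optimal up to logarithms when $r\le D^2$ and $L\Delta/(\sqrt r\,\epsilon^2)$ lies between a large constant and a small multiple of $D/\log D$. The upper bounds hold even for $r\ll D$, where a mini-batch need not approximate the objective uniformly. In our algorithms the LF model proposes steps, and HF values select among them so that the iterates are almost independent of the LF model. The lower bounds follow by a short reduction from recent single-fidelity results.

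## 1 Introduction

Consider the problem

$$
\min_{x} f(x),\qquad f(x)=f^{\rm HF}(x)=\mathbb E_z F(x;z),\qquad x\in\mathbb R^D. \tag{1.1}
$$

An algorithm may request exact values of $f$, and each request is expensive. It also receives $r$ independent samples $z_1,\dots,z_r$, with unrestricted access to the functions $F(\cdot\,;z_i)$ and hence to the LF objective

$$
f^{\rm LF}(x)=\frac1r\sum_{i=1}^r F(x;z_i). \tag{1.2}
$$

No further samples are available. This is the situation of a user who holds a small data set, while the full data set sits behind an interface that reports only the loss.

Cheng, Doostan and Becker (2025) used LF models such as (1.2) to choose step sizes in stochastic subspace descent. Their analysis assumes that $f-\rho f^{\rm LF}$ is globally $W$-Lipschitz for some scalar $\rho$. Their bound retains the full single-fidelity cost of estimating gradients, even when $W=0$. They attribute its looseness to the global assumption and to the lack of a good measure of LF quality. They also suggest that a random mini-batch should do much better than its worst-case $W$ indicates. We ask how much better, allowing any algorithm.

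At each fixed point, the gradient of (1.2) has mean-square error of order $1/r$. An optimizer, however, does not visit fixed points. Its iterates depend on the LF model, so they may reach the places where that model is wrong. Such places can exist whenever $r$ is at most a small multiple of $D$, and then $W$ does not decrease with $r$ at all (Section 2.4).

We remove this dependence. First we fix a randomized *reference method* that is defined by $f$ alone. The LF model serves only to propose candidates for its next step. A few HF values then select one candidate, whose distribution is almost exactly that of the reference step. The trajectory therefore carries almost no information about the LF model, and accuracy at each fixed point is enough for the whole run.

The resulting upper bounds are below, up to logarithms, for $\epsilon\le GR/\sqrt r$ in the first row and $\epsilon^2\le L\Delta$ in the second. Here $G(z)$ and $L(z)$ are Lipschitz constants of $F(\cdot\,;z)$ and of its gradient.

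| Losses and goal | HF values alone | With $r$ fixed samples |
|---|---|---|
| Convex, $\mathbb E G(z)^2\le G^2$, radius $R$; $f-f^*\le\epsilon$ | $D\min\{D,\,G^2R^2/\epsilon^2\}$ | $D\min\{D,\,G^2R^2/(r\epsilon^2)\}$ |
| Smooth, $\mathbb E L(z)^2\le L^2$, gap $\Delta$; $\lVert\nabla f\rVert\le\epsilon$ | $DL\Delta/\epsilon^2$ | $D+(1+D/\sqrt r)L\Delta/\epsilon^2$ |

In particular, $D$ samples in the convex case, or $D^2$ in the smooth case, remove the factor $D$ that multiplies the first-order iteration count.

### 1.1 Related Work

**Zeroth-Order Optimization.** The single-fidelity bounds in the table are due to Protasov (1996), Shamir (2017), and Nesterov and Spokoiny (2017). Lower bounds for randomized algorithms with exact values were proved by Zhang et al. (2026) and by Xia and Yuan (2026). We use them in Section 4.

**Optimization Guided by a Surrogate.** Peherstorfer et al. (2018) survey multi-fidelity methods. Zeroth-order steps have been guided by surrogate gradients (Maheswaranathan et al., 2019; Ryabchenko et al., 2026) and by public data (Gong and Li, 2025). In these methods the iterates depend on the surrogate. We know of no earlier derivation of the last column of the table for a fixed mini-batch.

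**Reuse of Samples.** Statistical preconditioning reuses one mini-batch through uniform concentration of Hessians (Shamir et al., 2014; Hendrikx et al., 2020). Uniform convergence can require a sample size proportional to $D$ (Feldman, 2016).

The closest work is that of Jin et al. (2025), who also reuse samples by making the iterates nearly independent of them. They solve regularized subproblems to high accuracy and then perturb the solutions. For smooth convex components with a strongly convex average, of condition number $\kappa$, they need $\tilde O(r)$ samples and $\tilde O(1+\sqrt{\kappa/r})$ full gradients. That result does not cover nonsmooth or nonconvex objectives. We obtain independence by selection, without solving any HF subproblem to high accuracy.

**Sampling with Cheap Proposals.** Correcting a cheap proposal with an expensive model is the idea behind delayed acceptance (Christen and Fox, 2005) and speculative sampling (Leviathan et al., 2023; De Bortoli et al., 2025). Kutri and Scheichl (2026) use localized surrogate proposals in Markov chains.

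Several of our ingredients come from this literature. The selection rule is the Poisson representation of Maddison (2016) and Li and El Gamal (2018). The convex reference step is the restricted Gaussian oracle of Lee et al. (2021), which Gopi et al. (2022) implement from function values. Chen et al. (2026) sample Gaussian tilts by rejection from first-order queries.

### 1.2 Contributions

1. For convex losses with $\mathbb E G(z)^2\le G^2$ on a domain of radius $R$, we prove that $\tilde O(1+DG^2R^2/(r\epsilon^2))$ HF evaluations suffice, for every $r$ and $D$ (Theorem 2.4).
2. For smooth $f$ and an arbitrary LF model, we simulate any gradient method with isotropic Gaussian noise. The HF cost is controlled by the mean-square LF error along a trajectory that does not depend on the LF model (Theorem 3.1).
3. For smooth nonconvex losses with $\mathbb E L(z)^2\le L^2$, we prove the second row of the table (Theorem 3.3).
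4. We show that both rows are optimal up to logarithms for these second-moment classes, in the parameter ranges given in the abstract (Theorem 4.1).

Section 2 treats convex objectives, Section 3 smooth objectives, and Section 4 lower bounds. Section 5 concludes, and the appendices prove the lemmas.

## 2 Proximal Steps from Low-Fidelity Proposals

Norms are Euclidean, logarithms are natural, and ${\rm TV}$ is total variation distance. The letters $c,C$ denote positive universal constants that may change from line to line. Tildes hide powers of logarithms of $D$, $r$ and the normalized accuracy. All random functions are jointly measurable.

### 2.1 Algorithm

Fix a positive integer $\Lambda$ and put $n=12\Lambda$. For probability densities $p,q$ that are positive on the same set, define the following rule.

> **Select$(p,q)$.** Draw $X_1,\dots,X_n$ independently from $q$. Independently, draw the first $n$ arrival times $\Gamma_1<\dots<\Gamma_n$ of a unit-rate Poisson process. Return the $X_i$ that minimizes $\Gamma_i\,q(X_i)/p(X_i)$.

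The rule needs $p$ only at $n$ points, and only up to a constant factor.

Suppose we have $J=8\Lambda$ LF functions $f^{\rm LF}_1,\dots,f^{\rm LF}_J$ on a convex set $\mathcal X$. For $\beta,s>0$ and $y\in\mathcal X$, define probability densities on $\mathcal X$ by

$$
p_y(x)\propto e^{-\beta f(x)-\|x-y\|^2/(2s^2)},\qquad
q_{y,j}(x)\propto e^{-\beta f_j^{\rm LF}(x)-\|x-y\|^2/(2s^2)},\qquad
q_y=\frac1J\sum_{j=1}^Jq_{y,j}.
$$

> **Algorithm 1.** For $k=1,\dots,K$, set $x_k=\text{Select}(p_{x_{k-1}},q_{x_{k-1}})$. Return $\bar x=\frac1K\sum_{k=1}^Kx_k$.

The algorithm makes $12\Lambda K$ HF evaluations. Sampling and normalizing the densities $q_{y,j}$ involve only the LF functions. The reference method is the Markov chain $x_k\sim p_{x_{k-1}}$.

### 2.2 Convergence Results

**Assumption 2.1.** The set $\mathcal X$ is compact and convex, has nonempty interior, and lies within distance $R$ of $x_0\in\mathcal X$. The function $f$ is convex and Lipschitz on $\mathcal X$, with minimum $f^*=f(x^*)$.

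**Assumption 2.2.** The functions $f_j^{\rm LF}$ are independent, identically distributed, convex and Lipschitz on $\mathcal X$. For a known $w>0$, the discrepancies $d_j=f-f_j^{\rm LF}$ satisfy

$$
\mathbb E\|\nabla d_j(x)\|^2\le w^2\quad\text{for almost every }x\in\mathcal X .
$$

The point $x$ is fixed before the expectation is taken. The Lipschitz constant of a typical $d_j$ may be far larger than $w$.

**Theorem 2.3.** *Under Assumptions 2.1 and 2.2, run Algorithm 1 with*

$$
s=\frac{R}{\sqrt{2DK}},\qquad \beta=\frac1{10\sqrt\Lambda\,sw}.
$$

*Then, for every $\epsilon>0$,*

$$
\mathbb P\big(f(\bar x)-f^*>\epsilon\big)\le \frac{15\,wR}{\epsilon}\sqrt{\frac{\Lambda D}{K}}+4Ke^{-\Lambda}. \tag{2.1}
$$

**Theorem 2.4.** *Let $\mathcal X$ be as in Assumption 2.1. Suppose that each $F(\cdot\,;z)$ is convex and $G(z)$-Lipschitz on $\mathcal X$, with $\mathbb E G(z)^2\le G^2$. For $r\ge1$ and $\epsilon>0$, put*

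$$
T=2+\frac{DG^2R^2}{r\epsilon^2}.
$$

*Then $r$ samples and $O(T\log^3T)$ HF evaluations suffice to find $\bar x\in\mathcal X$ with $f(\bar x)-f^*\le\epsilon$, with probability at least $9/10$.*

**Remark 2.5.** Each sample is used in every iteration, yet the number of samples does not have to grow with the number of iterations. No smoothness is needed.

### 2.3 Proofs of Theorems 2.3 and 2.4

We use four lemmas, proved in Appendix A. The first two are standard.

**Lemma 2.6.** *The law of* Select$(p,q)$ *is within ${\rm TV}$ distance $p\{p>6q\}+2e^{-\Lambda}$ of $p$. Here $p\{p>6q\}$ is the $p$-probability of the set where $p(x)>6q(x)$.*

**Lemma 2.7.** *Let $\omega$ be a random element. Under the actual law, draw $u_1,\dots,u_K$ successively from kernels $Q_k(\cdot\mid\omega,u_{<k})$. Under the reference law, use kernels $P_k(\cdot\mid u_{<k})$ that do not involve $\omega$. The two laws of $(\omega,u_1,\dots,u_K)$ are within ${\rm TV}$ distance*

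$$
\sum_{k=1}^K\mathbb E_{\rm ref}\,{\rm TV}\big(P_k(\cdot\mid u_{<k}),\,Q_k(\cdot\mid\omega,u_{<k})\big).
$$

The expectation in Lemma 2.7 is under the reference law, where the history is independent of $\omega$. It therefore suffices to analyze one step from a fixed center. The next lemma does this, and is the main estimate.

**Lemma 2.8.** *Under Assumptions 2.1 and 2.2, if $\beta sw=1/(10\sqrt\Lambda)$, then every fixed $y\in\mathcal X$ satisfies*

$$
\mathbb E\,p_y\{p_y>6q_y\}\le2e^{-\Lambda},
$$

*where the expectation is over the LF functions.*

**Lemma 2.9.** *Under Assumption 2.1, a point $x\sim p_y$ satisfies*

$$
\beta\,\mathbb E[f(x)-f^*]\le D+\frac{\|y-x^*\|^2-\mathbb E\|x-x^*\|^2}{2s^2}.
$$

*Proof of Theorem 2.3.* Let $\omega=(f_1^{\rm LF},\dots,f_J^{\rm LF})$. By Lemmas 2.6 and 2.8, for fixed $y$ the distance between the law of Select$(p_y,q_y)$ and $p_y$ has expectation at most $4e^{-\Lambda}$ over $\omega$. Under the reference law, $x_{k-1}$ is independent of $\omega$. Lemma 2.7 therefore places the actual and reference laws within distance $4Ke^{-\Lambda}$.

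For the reference chain, sum Lemma 2.9 over the $K$ steps and use the convexity of $f$:

$$
\mathbb E_{\rm ref}[f(\bar x)-f^*]\le\frac1\beta\Big(D+\frac{R^2}{2s^2K}\Big)=\frac{2D}\beta
=20\,wR\sqrt{\frac{\Lambda D}{2K}}\le15\,wR\sqrt{\frac{\Lambda D}K}.
$$

Markov's inequality under the reference law, together with the ${\rm TV}$ bound, gives (2.1). ∎

*Proof of Theorem 2.4.* The function $f$ is convex and $G$-Lipschitz. For almost every $x$, the function $F(\cdot\,;z)$ is almost surely differentiable at $x$, by Rademacher's and Fubini's theorems. At such points $\nabla f(x)=\mathbb E\nabla F(x;z)$, by dominated convergence.

If $r\ge8\Lambda$, form $8\Lambda$ disjoint groups of $\lfloor r/(8\Lambda)\rfloor\ge r/(16\Lambda)$ samples, and let $f^{\rm LF}_j$ be the average loss over group $j$. If $r<8\Lambda$, take $f_j^{\rm LF}=0$. In both cases Assumption 2.2 holds with $w^2=16\Lambda G^2/r$.

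The first term in (2.1) is then at most $60\Lambda\sqrt{T/K}$. This is at most $1/20$ for $K=\lceil(1200\Lambda)^2T\rceil$. Since $T\ge2$, the choice $\Lambda=\lceil C\log T\rceil$ with $C$ large makes the second term at most $1/20$. The number of HF evaluations is $12\Lambda K=O(T\log^3T)$. ∎

### 2.4 A Mini-batch with No Uniform Accuracy

The following example, a variant of the construction of Feldman (2016), shows that Theorem 2.4 cannot be obtained by bounding the global constant $W$.

Let $D\ge28r$. There is a set $U$ of $2^{r+2}$ unit vectors with pairwise inner products at most $1/2$. Indeed, a pair of random normalized sign vectors violates this with probability at most $e^{-D/8}$, and $2^{2r+3}e^{-D/8}<1$. Let $z$ be a uniformly random subset of $U$, and on the unit ball define

$$
F(x;z)=\sum_{u\in z}\big(\langle u,x\rangle-0.9\big)_+^2 .
$$

At most one term is nonzero at any point, because $\|u+u'\|\le\sqrt3<1.8$ for distinct $u,u'\in U$. Each loss is therefore convex, smooth and $G$-Lipschitz on the ball, with $G=0.2$.

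With probability at least $1-e^{-4}$, some $u\in U$ belongs to none of the $r$ samples. Then $f^{\rm LF}$ vanishes near $u$, while $\|\nabla f(u)\|=0.1$. Thus $W\ge G/2$ for every scaling $\rho$, although the root-mean-square gradient error at each fixed point is at most $G/\sqrt r$.

## 3 Gradient Steps from Random Directions

In this section $f:\mathbb R^D\to\mathbb R$ has an $L$-Lipschitz gradient. The LF model $\omega$ is a single arbitrary object, random or deterministic. As in stochastic subspace descent (Kozak et al., 2021), HF values are used for finite differences along random directions.

### 3.1 Algorithm

**Reference Method.** A *Gaussian gradient method* has steps $k=0,\dots,K-1$. At step $k$ it chooses a point $x_k$, a weight $b_k\in[0,1]$ and a noise level $\sigma_k>0$ as functions of $u_0,\dots,u_{k-1}$, with $b_0=0$. It then receives

$$
u_k\sim\mathcal N(\theta_k,\sigma_k^2I),\qquad \theta_k=\nabla f(x_k)-b_k\nabla f(x_{k-1}).
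$$

The LF model supplies a prediction $h_k$ of $\theta_k$. This can be any function of $\omega$ and $u_0,\dots,u_{k-1}$.

**Finite Differences.** Put $\theta=(\theta_k-h_k)/\sigma_k$ and $\eta=e^{-\Lambda}$. To *probe* a direction $\xi$, take $t=\sigma_k\eta/(L(1+\|\xi\|^2))$ and compute

$$
a(\xi)=\frac1{\sigma_k}\left[\frac{f(x_k+t\xi)-f(x_k)}t-b_k\frac{f(x_{k-1}+t\xi)-f(x_{k-1})}t-\langle h_k,\xi\rangle\right].
$$

Smoothness gives

$$
|a(\xi)-\langle\theta,\xi\rangle|\le Lt\|\xi\|^2/\sigma_k\le\eta. \tag{3.1}
$$

A probe costs at most two HF evaluations, apart from the values at the iterates.

**Simulation of One Step.** The likelihood ratio between $\mathcal N(\theta,I)$ and $\mathcal N(0,I)$ at $\xi$ is proportional to $e^{\langle\theta,\xi\rangle}$. One probe therefore suffices to weight a $D$-dimensional proposal.

> **Algorithm 2.**
> 1. Probe $n=12\Lambda$ independent standard Gaussian directions. Let $A$ be the average of the squared answers, and set $m=\lceil8\Lambda A\rceil+1$.
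> 2. If $mn\ge D$, probe the $D$ coordinate directions. Let $Y$ be the vector of answers plus an independent standard Gaussian vector.
> 3. Otherwise, let $q$ be the standard Gaussian density and let $p(\xi)\propto q(\xi)e^{a(\xi)/\sqrt m}$. Obtain $Y_1,\dots,Y_m$ from independent runs of Select$(p,q)$, and set $Y=m^{-1/2}\sum_iY_i$.
> 4. Return $u_k=h_k+\sigma_kY$.

The algorithm needs no bound on the LF error.

### 3.2 Convergence Results

**Theorem 3.1.** *Let $f$ have an $L$-Lipschitz gradient. Let $0<\gamma\le1/2$ and $\Lambda=\lceil\log(2KD^2/\gamma)\rceil$. Implement each step of a Gaussian gradient method by Algorithm 2.*

*(i) The law of $(\omega,u_0,\dots,u_{K-1})$ is within ${\rm TV}$ distance $\gamma$ of the reference law, under which the method runs exactly and independently of $\omega$.*

*(ii) The number $N$ of HF evaluations satisfies*

$$
\mathbb EN\le C\Lambda^2\sum_{k=0}^{K-1}\left(1+\mathbb E_{\rm ref}\min\Big\{D,\frac{\|\theta_k-h_k\|^2}{\sigma_k^2}\Big\}\right). \tag{3.2}
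$$

A poor LF model thus increases the cost but leaves the convergence guarantee intact.

For a nonconvex application we ask for pointwise accuracy of gradient differences.

**Assumption 3.2.** The function $f$ has an $L$-Lipschitz gradient, and $f(x_0)-\inf f\le\Delta$. The random function $f^{\rm LF}$ is differentiable. For a known $\delta\in(0,L]$, the discrepancy $d=f-f^{\rm LF}$ satisfies

$$
\mathbb E\|\nabla d(x)-\nabla d(x')\|^2\le\delta^2\|x-x'\|^2\quad\text{for every fixed }x,x'.
$$

Suppose that each $\nabla F(\cdot\,;z)$ is $L(z)$-Lipschitz with $\mathbb EL(z)^2\le L^2$, and that $F(x_0;z)$ and $\nabla F(x_0;z)$ are integrable. Then $\nabla f=\mathbb E\nabla F$ is $L$-Lipschitz. The variance formula for an average shows that the mini-batch (1.2) satisfies the last condition with $\delta=L/\sqrt r$.

**Theorem 3.3.** *Under Assumption 3.2, let $0<\epsilon^2\le L\Delta$. There is an algorithm that returns $\hat x$ with $\|\nabla f(\hat x)\|\le\epsilon$, with probability at least $9/10$. It uses $O(L\Delta/\epsilon^2)$ LF gradients and*

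$$
O\left(\Big(D+\frac{(L+D\delta)\Delta}{\epsilon^2}\Big)\log^2\frac{2DL\Delta}{\epsilon^2}\right)
$$

*HF evaluations. For the mini-batch above, this is $\tilde O\big(D+(1+D/\sqrt r)L\Delta/\epsilon^2\big)$.*

**Remark 3.4.** Theorem 3.1 gives a measure of LF quality that can replace $W$. Take $b_k=0$, $\sigma_k=\sigma$ and $h_k=\rho\nabla f^{\rm LF}(x_k)$. Let $\nu$ be the average law of the reference iterates, which does not depend on $f^{\rm LF}$ or $\rho$. The expected HF cost per step is $O(\Lambda^2(1+\bar W^2/\sigma^2))$, where

$$
\bar W^2=\mathbb E\int\|\nabla f-\rho\nabla f^{\rm LF}\|^2\,d\nu .
$$

Only the mean-square error under $\nu$ matters.

**Remark 3.5.** Suppose that $f$ is also convex, and that $\|\nabla f(x)\|\le G$ and $\mathbb E\|\nabla d(x)\|^2\le w^2$ at every $x\in\mathcal X$. Use projected gradient steps with $\rho=1$ and $\sigma^2=G^2/D$. Then $\mathbb E_{\rm ref}\|u_k\|^2\le2G^2$, so the averaged iterate has expected error at most $GR\sqrt{2/K}$ under the reference law (Nemirovski et al., 2009). For $\epsilon\le GR$, Theorem 3.1 gives $\tilde O((G^2+Dw^2)R^2/\epsilon^2)$ HF evaluations, with one LF gradient per step. For smooth losses and $r\le D$, this recovers the rate of Theorem 2.4 without sampling from LF densities.

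### 3.3 Proofs of Theorems 3.1 and 3.3

The following lemma is proved in Appendix B.

**Lemma 3.6.** *If $\Lambda\ge2$ and (3.1) holds, the law of $Y$ in Algorithm 2 is within ${\rm TV}$ distance $2De^{-\Lambda}$ of $\mathcal N(\theta,I)$. The expected number of probes is at most $n+\min\{D,\,n(3+16\Lambda\|\theta\|^2)\}$.*

*Proof of Theorem 3.1.* The choice of $\Lambda$ gives $\Lambda\ge2$. Lemma 3.6 applies for every $\omega$ and every history. By Lemma 2.7, the actual and reference laws are within distance $2KDe^{-\Lambda}\le\gamma/D$. This proves (i).

Let $c_k=\min\{D,\|\theta_k-h_k\|^2/\sigma_k^2\}$, which is a function of $(\omega,u_{<k})$. By Lemma 3.6, the conditional expected cost of step $k$ is at most $C\Lambda^2(1+c_k)$. Since $0\le c_k\le D$, the bound $\gamma/D$ gives $\mathbb Ec_k\le\mathbb E_{\rm ref}c_k+\gamma$. Summing over $k$ proves (ii). ∎

*Proof of Theorem 3.3.* We use the momentum recursion of Cutkosky and Orabona (2019), driven by Gaussian noise. Put

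$$
\lambda=\frac\delta L,\qquad \tau^2=\frac{\epsilon^2}{60D},\qquad K=\Big\lceil\frac{120L\Delta}{\epsilon^2}\Big\rceil .
$$

Start with $\sigma_0=\tau$, $h_0=0$ and $v_0=u_0$. For $k\ge1$, set

$$
x_k=x_{k-1}-\frac{v_{k-1}}L,\qquad b_k=1-\lambda,\qquad\sigma_k^2=\lambda(2-\lambda)\tau^2,\qquad v_k=(1-\lambda)v_{k-1}+u_k,
$$

and predict

$$
h_k=\lambda v_{k-1}+\nabla f^{\rm LF}(x_k)-\nabla f^{\rm LF}(x_{k-1}).
$$

Return a uniformly random iterate among $x_0,\dots,x_{K-1}$.

We first work under the reference law. The errors $e_k=v_k-\nabla f(x_k)$ satisfy $e_k=(1-\lambda)e_{k-1}+\sigma_k\zeta_k$, with independent standard Gaussian vectors $\zeta_k$. Hence $e_k\sim\mathcal N(0,\tau^2I)$ and $\mathbb E_{\rm ref}\|e_k\|^2=D\tau^2=\epsilon^2/60$ for all $k$. Smoothness gives

$$
f(x_{k+1})\le f(x_k)-\frac{\langle\nabla f(x_k),v_k\rangle}L+\frac{\|v_k\|^2}{2L}
=f(x_k)-\frac{\|\nabla f(x_k)\|^2-\|e_k\|^2}{2L}.
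$$

Summing over $k$,

$$
\frac1K\sum_{k=0}^{K-1}\mathbb E_{\rm ref}\|\nabla f(x_k)\|^2\le\frac{2L\Delta}K+\frac{\epsilon^2}{60}\le\frac{\epsilon^2}{30}. \tag{3.3}
$$

It follows that $\sum_{k<K}\mathbb E_{\rm ref}\|v_k\|^2\le K\epsilon^2/10=6KD\tau^2$.

For $k\ge1$, the prediction error is

$$
\theta_k-h_k=\nabla d(x_k)-\nabla d(x_{k-1})-\lambda e_{k-1}.
$$

Under the reference law the iterates are independent of $d$. We may therefore condition on them and apply Assumption 3.2, which gives

$$
\mathbb E_{\rm ref}\|\theta_k-h_k\|^2\le2\lambda^2\big(\mathbb E_{\rm ref}\|v_{k-1}\|^2+D\tau^2\big).
$$

Since $\sigma_k^2\ge\lambda\tau^2$, we obtain

$$
\sum_{k=1}^{K-1}\mathbb E_{\rm ref}\frac{\|\theta_k-h_k\|^2}{\sigma_k^2}\le14\lambda KD .
$$

Apply Theorem 3.1 with $\gamma=1/30$, bounding the minimum in (3.2) by $D$ at $k=0$. This gives $\mathbb EN\le C\Lambda^2(K+D+14\lambda KD)$, which has the claimed order.

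Stop the algorithm if it would exceed $30$ times this bound. By Markov's inequality, this happens with probability at most $1/30$. By (3.3), the reference output fails with probability at most $1/30$. The simulation error adds at most $1/30$, for a total of $1/10$. ∎

## 4 Optimality

Let $N_\epsilon$ be the least budget of HF evaluations with which some randomized algorithm, given $r$ samples, succeeds with probability at least $9/10$ on every instance of a class. We consider two classes.

- The *convex class* consists of the instances of Theorem 2.4 in which $\mathcal X$ is the ball of radius $R$ about $x_0$.
- The *smooth class* consists of the mini-batch instances described after Assumption 3.2, with gap at most $\Delta$.

We use three known results for exact-value algorithms. The first two are stated after rescaling.

**(A)** (Zhang et al., 2026.) Let $D\ge C$ and $\epsilon\le cHR$, and put $M=\min\{D,H^2R^2/\epsilon^2\}$. A randomized algorithm that minimizes every convex $H$-Lipschitz function on a ball of radius $R$ to error $\epsilon$, with probability at least $1/2$, needs $cDM/\log M$ evaluations.

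**(B)** (Xia and Yuan, 2026, Theorem 2.3, with their Lipschitz parameter taken large.) Let $B=H\Delta/\epsilon^2\ge C$ and $D\ge CB\log(2+B)$. A randomized algorithm that finds an $\epsilon$-stationary point of every function with $H$-Lipschitz gradient and gap at most $\Delta$, with probability at least $2/3$, needs $cDB$ evaluations.

**(C)** (Protasov, 1996.) A convex $G$-Lipschitz function on a ball of radius $R$ can be minimized to error $\epsilon\le GR$ with $O(D^2\log(D+1)\log(4GR/\epsilon))$ evaluations.

**Theorem 4.1.** *(a) For the convex class, let $D\ge C$ and $\epsilon\le cGR/\sqrt r$. Then*

$$
N_\epsilon=\tilde\Theta\left(D\min\Big\{D,\frac{G^2R^2}{r\epsilon^2}\Big\}\right).
$$

*(b) For the smooth class, let $B=L\Delta/(\sqrt r\,\epsilon^2)$ satisfy $B\ge C$ and $D\ge CB\log(2+B)$. Then $N_\epsilon\ge cDB$. If also $r\le D^2$, then*

$$
N_\epsilon=\tilde\Theta\left(\frac{DL\Delta}{\sqrt r\,\epsilon^2}\right).
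$$

*Proof.* The upper bound in (a) is the better of Theorem 2.4 and (C). The upper bound in (b) follows from Theorem 3.3, because $B\ge1$ and $D/\sqrt r\ge1$.

For the lower bounds, let $g$ be an instance of (A) with $H=G/\sqrt{10r}$, or an instance of (B) with $H=L/\sqrt{10r}$. Define

$$
F(\cdot\,;z)=\begin{cases}10r\,g&\text{with probability }1/(10r),\\0&\text{otherwise.}\end{cases}
$$

Then $f=g$. The second moment of the Lipschitz or smoothness constant is at most $10rH^2$, so this instance belongs to the corresponding class.

With probability at least $9/10$, all $r$ sampled losses are zero. An algorithm that succeeds with probability $9/10$ therefore succeeds with probability at least $4/5$ conditionally on this event. Running it on $r$ zero functions gives a single-fidelity algorithm for every such $g$, with the same HF budget. Now apply (A) or (B). ∎

**Remark 4.2.** For the convex class, let $D\ge C$ and $D\le N\le cD^2/\log D$. Solving for $\epsilon$ in Theorem 2.4 and in the lower bound shows that the best error attainable with $N$ HF evaluations is

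$$
\tilde\Theta\left(GR\cdot\frac1{\sqrt r}\cdot\sqrt{\frac DN}\right).
$$

Samples alone give error of order $GR/\sqrt r$, and HF values alone give $GR\sqrt{D/N}$. The two gains multiply.

## 5 Conclusion

A fixed random mini-batch of size $r$ acts on the HF complexity as if it divided the Lipschitz constant, or the smoothness constant, by $\sqrt r$. For the classes and ranges of Theorem 4.1, this statement is exact up to logarithms. Uniform accuracy of the LF model is unnecessary, because the HF values that correct each step also make it nearly independent of that model.

The results have the following limits.

- They require exact HF values and count only HF evaluations. Algorithm 1 samples and normalizes log-concave LF densities, which may be costly in practice. The method of Theorem 3.3 needs only one LF gradient per step.
- The lower bounds use rare, large losses. They do not establish optimality when $G(z)$ or $L(z)$ is uniformly bounded, although the upper bounds apply there.
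- The nonconvex complexity is not determined for $r>D^2$, or outside the dimension range of Theorem 4.1(b).

## Appendix A: Proofs of Lemmas 2.6–2.9

### A.1 Proof of Lemma 2.6

Extend $(X_i,\Gamma_i)$ to an infinite sequence. These points form a Poisson process with intensity $q(x)\,dx\,dt$. The map $(x,t)\mapsto(x,\,tq(x)/p(x))$ sends it to a Poisson process with intensity $p(x)\,dx\,dt$.

Let $I$ be the index of the image point with the smallest second coordinate. Then $X_I\sim p$, and $E=\Gamma_Iq(X_I)/p(X_I)$ is a standard exponential variable. Select returns $X_I$ whenever $I\le n$.

If $I>n$, then $\Gamma_I>n/2$ or $\Gamma_n\le n/2$. These events have probabilities

$$
\mathbb P(\Gamma_I>n/2)\le p\{p>6q\}+\mathbb P(E>n/12)=p\{p>6q\}+e^{-\Lambda},
$$

$$
\mathbb P(\Gamma_n\le n/2)\le e^{n/2}\,\mathbb Ee^{-\Gamma_n}=(\sqrt e/2)^n\le e^{-\Lambda}.
$$

Adding the two bounds proves the lemma. ∎

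### A.2 Proof of Lemma 2.7

Let $H_k$ be the law that uses the reference kernels in the first $k$ steps and the actual kernels afterward. Under both $H_{k-1}$ and $H_k$, the pair $(\omega,u_{<k})$ has its reference law. Both laws also use the same kernels after step $k$. Their distance is therefore at most the $k$th term of the sum. The triangle inequality from $H_0$ to $H_K$ finishes the proof. ∎

### A.3 Proof of Lemma 2.8

We use standard inequalities for strongly log-concave measures (Bakry and Émery, 1985; Bobkov and Ledoux, 2000). Let $\mu\propto e^{-V}$ on $\mathcal X$, with $V-\|\cdot\|^2/(2s^2)$ convex. For every $\ell$-Lipschitz function $\psi$ and $t\ge0$,

$$
{\rm Var}_\mu(\psi)\le s^2\,\mathbb E_\mu\|\nabla\psi\|^2,\qquad
\mu\{\psi>\mathbb E_\mu\psi+s\ell t\}\le e^{-t^2/2}. \tag{A.1}
$$

If $\pi=e^\psi\mu$ is a probability measure, then also

$$
{\rm KL}(\pi\,\|\,\mu)\le\frac{s^2}2\,\mathbb E_\pi\|\nabla\psi\|^2. \tag{A.2}
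$$

These apply to $p=p_y$ and to each $q_j=q_{y,j}$. Below, $\mathbb E$ without a subscript averages over the LF functions. Note that $p$ is not random.

**The Likelihood Ratio.** Put $\bar d_j=d_j-\mathbb E_pd_j$ and $\kappa_j={\rm KL}(p\,\|\,q_j)$. The function $\log(p/q_j)$ equals $-\beta d_j$ plus a constant, and its mean under $p$ is $\kappa_j$. Hence

$$
\log\frac{p(x)}{q_j(x)}=\kappa_j-\beta\bar d_j(x). \tag{A.3}
$$

By (A.2) with $\mu=q_j$ and by Assumption 2.2,

$$
\mathbb E\kappa_j\le\frac{\beta^2s^2w^2}2\le\frac1{200}. \tag{A.4}
$$

**A Deterministic Set of Good Points.** Define $\phi(x)=(\mathbb E\,\bar d_j(x)^2)^{1/2}$, which does not depend on $j$. The variance bound in (A.1) gives

$$
\mathbb E_p\phi^2=\mathbb E\,{\rm Var}_p(d_j)\le s^2w^2 .
$$

We claim that $\phi$ is $w$-Lipschitz. Outside a null set of points, $d_j$ is almost surely differentiable and the bound in Assumption 2.2 holds. For almost every pair $x,x'$, the segment between them meets this null set in a set of length zero. Integrating $\nabla d_j$ along the segment and applying Minkowski's inequality gives

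$$
\big(\mathbb E|d_j(x)-d_j(x')|^2\big)^{1/2}\le w\|x-x'\| .
$$

Continuity of $d_j$ and Fatou's lemma extend this to all pairs in $\mathcal X$. The triangle inequality in $L^2$ then proves the claim.

Since $\mathbb E_p\phi\le sw$, the tail bound in (A.1) shows that

$$
\mathcal G=\{x:\phi(x)\le sw(1+\sqrt{2\Lambda})\}\quad\text{satisfies}\quad p(\mathcal G)\ge1-e^{-\Lambda}.
$$

**Coverage at a Good Point.** Fix $x\in\mathcal G$. By (A.3) and (A.4),

$$
\mathbb E\left|\log\frac{p(x)}{q_j(x)}\right|\le\frac1{200}+\frac{1+\sqrt{2\Lambda}}{10\sqrt\Lambda}\le\frac1{200}+\frac{1+\sqrt2}{10}<\frac14 .
$$

By Markov's inequality, $q_j(x)\ge p(x)/e$ with probability at least $3/4$. These events are independent over $j$. By Hoeffding's inequality, at least half of them occur, except with probability $e^{-J/8}=e^{-\Lambda}$. When they do, $q_y(x)\ge p(x)/(2e)>p(x)/6$.

Fubini's theorem now gives

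$$
\mathbb E\,p\{p>6q_y\}\le p(\mathcal X\setminus\mathcal G)+\int_{\mathcal G}\mathbb P\big(p(x)>6q_y(x)\big)\,p(x)\,dx\le2e^{-\Lambda}.\qquad∎
$$

### A.4 Proof of Lemma 2.9

This is a proximal form of the bound of Kalai and Vempala (2006) for Gibbs measures. Let $V(x)=\beta f(x)+\|x-y\|^2/(2s^2)$. For $0<t<1$, strong convexity gives

$$
V((1-t)x+tx^*)\le V(x)-tA_t(x),\qquad A_t(x)=V(x)-V(x^*)+\frac{1-t}{2s^2}\|x-x^*\|^2 .
$$

The map $x\mapsto(1-t)x+tx^*$ sends $\mathcal X$ into itself and has Jacobian $(1-t)^D$. Therefore

$$
\int_{\mathcal X}e^{-V}\ge(1-t)^D\int_{\mathcal X}e^{-V}e^{tA_t}.
$$

Divide by $\int_{\mathcal X}e^{-V}$ and apply Jensen's inequality to get $\mathbb E_{p_y}A_t\le-D\log(1-t)/t$. Letting $t\to0$ yields

$$
\beta\,\mathbb E[f(x)-f^*]+\frac{\mathbb E\|x-y\|^2-\|x^*-y\|^2+\mathbb E\|x-x^*\|^2}{2s^2}\le D .
$$

Dropping the nonnegative term $\mathbb E\|x-y\|^2$ proves the lemma. ∎

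## Appendix B: Proof of Lemma 3.6

Recall that $\eta=e^{-\Lambda}$. Since $\Lambda\ge2$, we have $16\Lambda\eta^2\le1$.

**Number of Probes.** Algorithm 2 makes $n+\min\{D,mn\}$ probes. By (3.1), $\mathbb EA\le2\|\theta\|^2+2\eta^2$. Thus

$$
\mathbb Em\le8\Lambda\,\mathbb EA+2\le16\Lambda\|\theta\|^2+3,
$$

which gives the stated bound.

**The Value of $m$.** Let $\xi_1,\dots,\xi_n$ be the directions in step 1. The sum $\sum_i\langle\theta,\xi_i\rangle^2$ has the law of $\|\theta\|^2\chi^2_n$. Chernoff's bound gives

$$
\mathbb P(\chi_n^2<n/2)\le(\sqrt e/2)^{n/2}\le\eta .
$$

Outside an event of probability at most $\eta$, inequality (3.1) therefore gives $\|\theta\|^2/2\le2A+2\eta^2$, and hence

$$
2\Lambda\|\theta\|^2\le8\Lambda A+8\Lambda\eta^2\le m. \tag{B.1}
$$

Condition on an outcome of step 1 that satisfies (B.1).

**Step 2.** The vector of answers is within $\eta\sqrt D$ of $\theta$. The law of $Y$ is thus within ${\rm TV}$ distance $\eta\sqrt D\le D\eta$ of $\mathcal N(\theta,I)$.

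**Step 3.** Put $\vartheta=\theta/\sqrt m$, so that $\|\vartheta\|^2\le1/(2\Lambda)\le1/4$. Let $p_0$ be the density of $\mathcal N(\vartheta,I)$. By (3.1), the ratio $p/p_0$ lies in $[e^{-2\eta},e^{2\eta}]$, so ${\rm TV}(p,p_0)\le2\eta$.

Under $p_0$, the variable $\log(p_0/q)$ is Gaussian with mean $\|\vartheta\|^2/2\le1/8$ and variance $\|\vartheta\|^2\le1/(2\Lambda)$. It exceeds $9/8$ with probability at most $\eta$. Since $e^{9/8+2\eta}<6$, we obtain

$$
p\{p>6q\}\le2\eta+p_0\{\log(p_0/q)>9/8\}\le3\eta .
$$

By Lemma 2.6, the law of each $Y_i$ is within distance $5\eta$ of $p$, and hence within $7\eta$ of $p_0$.

The sum of $m$ independent draws from $p_0$, divided by $\sqrt m$, has law $\mathcal N(\theta,I)$. In step 3 we have $m<D/n\le D/24$. The law of $Y$ is therefore within distance $7m\eta\le D\eta$ of $\mathcal N(\theta,I)$.

Adding the probability that (B.1) fails gives a total distance of at most $(D+1)\eta\le2De^{-\Lambda}$. ∎
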